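# Wavelet Deconvolution of Restricted Degree

Claude

*Autonomous unpublished manuscript*

***Abstract*—Linear deconvolution estimators miss the minimax rate over Besov classes $B_{\sigma pq}$ with $p<2$ when the error is ordinary smooth. This paper determines how much nonlinearity is needed to reach that rate. An estimator has degree $d$ if it is a sum of terms each involving at most $d$ of the $n$ observations. We consider ordinary smooth errors whose characteristic functions have regularly decaying derivatives, and sufficiently large Besov balls with $1\le p<2$ and $\sigma>1/p$. The minimax rate under integrated square loss is found for every degree $1\le d\le n$. It is exact, apart from a logarithmic gap on the boundary between the dense and sparse cases, and is attained by a polynomial version of wavelet thresholding. No fixed degree improves on the linear rate, and the optimal rate requires a degree growing like a power of $n$. For compactly supported densities, we also show that the best estimators of degree $d$ that are always probability densities perform, within logarithmic terms, like unrestricted estimators based on $\min(n,d^2)$ observations.**

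***Index Terms*—Besov spaces, deconvolution, linear estimators, minimax estimation, polynomial inequalities, thresholding, $U$-statistics.**

## I. Introduction

In the deconvolution problem, the density $f$ of a random variable $X$ is to be recovered from independent copies $Y_1,\dots,Y_n$ of
$$Y=X+\varepsilon ,$$
where the error $\varepsilon$ is independent of $X$ and has a known law. The error is ordinary smooth of order $s$ if its characteristic function decays like $|t|^{-s}$ [6]. For such errors, Fan and Koo [7] compared wavelet thresholding with the linear estimators $\sum_iT_i(Y_i,x)$. Over a ball of $B_{\sigma pq}$ with $p<2$, the best linear rate in $L^2$ is $n^{-\sigma'/(2\sigma'+2s+1)}$, where $\sigma'=\sigma+1/2-1/p$, and thresholding is faster by a power of $n$.

This phenomenon was established for error-free observations in [5]. The unrestricted rates, including the sparse case, are studied in [10], [12], and [14]. For supersmooth errors satisfying their regularity conditions, Li and Liu [13] showed that a linear estimator is already optimal, so we consider only ordinary smooth errors.

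These results show that the observations must interact, but not how many of them must do so. Would pairs or triples suffice? Let $\mathcal C_d$ be the class of estimators
$$f^\star(x)=\sum_{I\subset\{1,\dots,n\},\ |I|\le d}T_I\big((Y_i)_{i\in I},x\big).\tag{1}$$
Then $\mathcal C_1$ is the linear class of [7], and $\mathcal C_n$ contains every estimator. The class $\mathcal C_d$ contains all polynomials of degree $d$ in the empirical wavelet coefficients, and all averages of arbitrary estimators computed from subsamples of size $d$.

Let $\rho_n$ be the unrestricted minimax rate. Under the conditions of Section II, for balls of large enough radius and outside one boundary case, we show that the minimax rate over $\mathcal C_d$ is
$$\rho_n+\left(n^{-\sigma'}d^{-(2-p)(s+1/2)}\right)^{1/(2\sigma'+2s+1)},$$
uniformly in $1\le d\le n$. For example, take double exponential errors, $p=1$, and $\sigma=3$. The linear rate is $n^{-1/4}$ and the optimal rate is $n^{-3/11}$. The rate at degree $d$ is $(nd)^{-1/4}$ until $d$ reaches $n^{1/11}$. The result also covers error-free observations.

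The reason is that a polynomial of degree $d$ acting on a coefficient in $[-r,r]$ cannot imitate a threshold below $r/d$. The main point of the lower bound is that using all coefficients jointly does not remove this obstruction.

Fan and Koo also asked for deconvolution methods whose output is always a density. Without a restriction on the degree, this can be arranged at no cost in $L^2$ risk [8]. We show that within $\mathcal C_d$ the cost is large. For compactly supported densities and $s>0$, the effective sample size becomes $\min(n,d^2)$, within logarithmic terms. The critical degree is then about $\sqrt n$, whatever the values of $\sigma$, $p$, and $s$.

Restrictions on the degree have been studied for other purposes. Cai and Low [2] proved that quadratic estimators of a quadratic functional can be suboptimal when $p<2$. Schramm and Wein [17] use the Bayes risk of low-degree polynomials as evidence of computational hardness. We are not aware of earlier rates for the classes $\mathcal C_d$ with $1<d<n$ over these Besov balls.

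Several of our tools are borrowed. The use of the information inequality follows [5] and [7]. Unbiased estimation of an approximating polynomial comes from functional estimation [11], and the majority polynomial in Section III is a standard amplifier, as in [4]. Section IV draws on the polynomial method of [16] and on the idea behind amplitude estimation [1].

Section II collects notation, conditions, and auxiliary facts. Section III gives the rates over $\mathcal C_d$. Section IV treats estimators that are densities.

## II. Preliminary

### A. Notation

The letters $C$ and $c$ denote positive constants that do not depend on $n$, $d$, $f$, or the wavelet indices. We write $\hat h(t)=\int e^{itx}h(x)\,dx$. The error has law $F_\varepsilon$ and characteristic function $\Phi_\varepsilon$, and $Y$ has density $g=f*F_\varepsilon$. For a class $\mathcal C$ of estimators and a class $\mathcal D$ of densities, put
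$$R(\mathcal C,\mathcal D)=\inf_{f^\star\in\mathcal C}\sup_{f\in\mathcal D}\left[\boldsymbol E_f\|f^\star-f\|_2^2\right]^{1/2}.$$

### B. Wavelets and Besov Spaces

Let $\phi$ and $\psi$ be an orthogonal scaling function and its wavelet. Put $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$ for $j\ge0$, $\psi_{-1,k}=\phi(\cdot-k)$, and $\beta_{j,k}=\int f\psi_{j,k}$. With the usual change for $q=\infty$, the Besov norm is
$$\|f\|_{\sigma pq}=\|\beta_{-1\cdot}\|_p+\Big\{\sum_{j\ge0}\big(2^{j\sigma'}\|\beta_{j\cdot}\|_p\big)^q\Big\}^{1/q}.$$
As in [7], $D_{\sigma pq}(M)$ is the set of densities with norm at most $M$, and $D_{\sigma pq}(M,S)$ consists of those supported in $[-S,S]$.

### C. Technical Conditions

Fix $s\ge0$.

(A) $1\le p\le2$, $1\le q\le\infty$, and $\sigma>1/p$. The functions $\phi,\psi$ are compactly supported and have more than $\max(\sigma,s+2)$ continuous derivatives.

(B1) $|\Phi_\varepsilon(t)|\ge c(1+|t|)^{-s}$.

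(B2) $|\Phi_\varepsilon^{(i)}(t)|\le C(1+|t|)^{-s-i}$ for $0\le i\le L=\lceil2\sigma+s+3\rceil$.

Gamma, symmetric Gamma, and double exponential errors satisfy (B1) and (B2). So does $\varepsilon=0$, with $s=0$.

Under (A), there is a constant $B$ such that every $f\in D_{\sigma pq}(M)$ satisfies
$$\|g\|_\infty\le\|f\|_\infty\le B,\qquad \|\beta_{j\cdot}\|_p\le r_j:=M2^{-j\sigma'}.$$
The norm above is equivalent to the classical Besov norm [15]. Hence, for a fixed $h\in C_c^\infty(0,1)$ and $j\ge0$, interpolation between $L^p$ and a Sobolev space gives
$$\Big\|\sum_kc_kh(2^j\cdot-k)\Big\|_{\sigma pq}\le C2^{j(\sigma-1/p)}\|(c_k)\|_p.\tag{2}$$

### D. Estimators of Degree $d$

In (1), the $T_I$ are arbitrary measurable maps into $L^2(\boldsymbol R)$. Real statistics of degree at most $d$ are defined in the same way. Degrees add under multiplication.

*Lemma 1:* Let $T$ be a real statistic of degree at most $d$, let $g$ be a density, and let $u_1,\dots,u_N\in L^1$ have integral zero. Suppose that $T$ is bounded, or that $T\in L^1(g^{\otimes n})$ and $|u_k|\le Cg$. Then $\int T\,(g+\sum_k\theta_ku_k)^{\otimes n}$ is a polynomial in $\theta$ of degree at most $d$.

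*Proof:* Expand the product, and consider a term having factors $u_k$ in more than $d$ coordinates. Each such factor is a multiple of a difference of two densities. The term is therefore a multiple of the expectation of an iterated difference of $T$ in those coordinates. This difference vanishes identically, since each $T_I$ ignores one of them. □

The real functions
$$Z_{j,k}(y)=\frac1{2\pi}\int e^{ity}\,\frac{\widehat{\psi_{j,k}}(-t)}{\Phi_\varepsilon(t)}\,dt$$
satisfy $\boldsymbol EZ_{j,k}(Y)=\beta_{j,k}$. Their sample means $\hat\beta_{j,k}$ are the empirical coefficients of [7].

*Lemma 2:* Under (A) and (B1), for $f\in D_{\sigma pq}(M)$,
$$\boldsymbol EZ_{j,k}(Y)^2\le C2^{2sj},\qquad \sup_y\sum_kZ_{j,k}(y)^2\le C2^{(2s+1)j}.$$
If (B2) also holds, then $\|Z_{j,k}\|_1\le C2^{(s-1/2)j}$.

*Proof:* For $j\ge0$, write $Z_{j,k}(y)=2^{j/2}z(2^jy-k)$, where $z(y)=(2\pi)^{-1}\int e^{ity}\zeta(t)\,dt$ and $\zeta(t)=\hat\psi(-t)/\Phi_\varepsilon(2^jt)$. We have $|\zeta(t)|\le C2^{sj}(1+|t|)^{-2}$. Plancherel's identity and $g\le B$ give the first bound. The numbers $z(y-k)$ are the Fourier coefficients of the $2\pi$-periodization of $e^{ity}\zeta(t)$, which is bounded by $C2^{sj}$. This gives the second.

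Under (B2), the derivative of $1/\Phi_\varepsilon(2^jt)$ has modulus at most $C2^{sj}(1+|t|)^s/|t|$. Since $\hat\psi(0)=0$, we get $\|z\|_1\le C(\|\zeta\|_2+\|\zeta'\|_2)\le C2^{sj}$. For $j=-1$, use $\zeta(t)=\hat\phi(-t)/\Phi_\varepsilon(t)$, whose derivative is square integrable under (B2). □

### E. Polynomials

*Lemma 3:* If a complex polynomial $P$ of degree at most $d$ satisfies $|P|\le1$ on $[a,b]$, then for $a<x<b$ and complex $w$,
$$|P(x+w)|\le\exp\left(d|w|\big/\sqrt{(x-a)(b-x)}\right).$$

*Proof:* Reduce to $[-1,1]$ and write $x+w=\cos(\vartheta+i\tau)$. Bernstein's ellipse inequality [3, Ch. 4] gives $|P(x+w)|\le e^{d|\tau|}$. Moreover,
$$|w|^2=(\cos\vartheta-x\cosh\tau)^2+(1-x^2)\sinh^2\tau\ge(1-x^2)\tau^2.\qquad\square$$

A real polynomial of degree at most $\ell\ge1$ satisfies
$$P'(0)^2\le C\ell^3\int_{-1}^1P^2,\qquad P(-\ell^{-2})^2\le C\ell^2\int_0^1P^2.\tag{3}$$
Both follow by expanding in Legendre polynomials $\mathcal L_i$ and applying the Cauchy–Schwarz inequality, since $|\mathcal L_i'(0)|\le C\sqrt i$ and $|\mathcal L_i(1+2\ell^{-2})|\le e^2$ for $i\le\ell$.

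For odd $D$, define
$$\omega_D(t)=\left(\frac{\sin(D\arcsin t)}{Dt}\right)^2.$$
This is an even polynomial of degree $2D-2$, with $\omega_D(0)=1$ and $0\le\omega_D(t)\le\min\{1,(Dt)^{-2}\}$ on $[-1,1]$.

## III. Deconvolution Estimators of Degree $d$

We first give a lower bound over $\mathcal C_d$ and then an estimator attaining it. Put
$$\delta=p\sigma'-(2-p)s,\qquad \alpha=\min\left\{\frac{\sigma}{2\sigma+2s+1},\ \frac{\sigma'}{2\sigma'+2s}\right\}.$$
The first exponent is the smaller one in the dense case $\delta>0$, and the second in the sparse case $\delta<0$. Define
$$\rho_n=\begin{cases}n^{-\alpha},&\delta>0,\\(\log n/n)^{\alpha},&\delta\le0,\end{cases}\qquad \Delta_{n,d}=\left(n^{-\sigma'}d^{-(2-p)(s+1/2)}\right)^{1/(2\sigma'+2s+1)}.$$
Let $H_d=(nd^{p-2})^{1/(2\sigma'+2s+1)}$ and $d_0=n^{1/(p(2\sigma+2s+1))}$. Then
$$\Delta_{n,d}^2=\frac{H_d^{2s+1}}n=H_d^{-2\sigma'}d^{p-2},\qquad H_{d_0}=d_0^p,\qquad \Delta_{n,d_0}=n^{-\sigma/(2\sigma+2s+1)}.\tag{4}$$

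### A. Minimax Lower Bound

*Theorem 1:* Suppose that (A), (B1), and (B2) hold, that $S>0$, and that $M$ is sufficiently large. Then, for all large $n$ and all $1\le d\le n$,
$$R\big(\mathcal C_d,D_{\sigma pq}(M,S)\big)\ge c(\rho_n+\Delta_{n,d}).$$

### B. Polynomial Thresholding Estimator

For an integer $m\ge1$, let
$$A_m(y)=\sum_{i=m}^{2m}\binom{2m}iy^i(1-y)^{2m-i}.$$
Given a range $r$ and a threshold $\lambda$, put $P_{r,\lambda,m}=0$ if $\lambda\ge r$. Otherwise let $D$ be the largest odd integer not exceeding $2r/\lambda$, and put
$$P_{r,\lambda,m}(\theta)=\theta\,A_m\big(1-\omega_D(\theta/2r)\big).$$
The degree of this polynomial is at most $8mr/\lambda$. To a polynomial $P(\theta)=\sum_la_l\theta^l$ of degree at most $n$ we associate
$$\widetilde P=\sum_la_lU_l,\qquad U_l(z_1,\dots,z_n)=\binom nl^{-1}\sum_{|I|=l}\prod_{i\in I}z_i.$$

Choose $j_0\ge0$ with $2^{j_0}\asymp H_{\min(d,d_0)}$. For $j\ge j_0$, set
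$$m_j=\lceil2s+2\rceil(j-j_0+1),\qquad \lambda_j=\frac{8m_jr_j}d+C_02^{sj}\sqrt{\frac{m_j}n},$$
and $P_j=P_{r_j,\lambda_j,m_j}$. The estimator is
$$f_d^\star=\sum_{j<j_0}\sum_k\hat\beta_{j,k}\psi_{j,k}+\sum_{j\ge j_0}\sum_k\widetilde P_j\big(Z_{j,k}(Y_1),\dots,Z_{j,k}(Y_n)\big)\psi_{j,k}.$$
Only finitely many $P_j$ are nonzero. Each has degree at most $d$ and no constant term. By Lemma 2 the sums over $k$ converge in $L^2$, so $f_d^\star\in\mathcal C_d$. The estimator uses the parameters of the class, and we make no claim of adaptivity.

*Theorem 2:* Suppose that (A) and (B1) hold and that $C_0$ is sufficiently large. If $\delta\ne0$, then for $n\ge2$ and $1\le d\le n$,
$$\sup_{f\in D_{\sigma pq}(M)}\left[\boldsymbol E_f\|f_d^\star-f\|_2^2\right]^{1/2}\le C(\rho_n+\Delta_{n,d}).$$
If $\delta=0$, the same bound holds with $\rho_n\sqrt{\log n}$ in place of $\rho_n$.

Solving $\Delta_{n,d}=\rho_n$ gives the critical degree.

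*Corollary 1:* Assume the conditions of Theorem 1, with $p<2$ and $\delta\ne0$. On both $D_{\sigma pq}(M)$ and $D_{\sigma pq}(M,S)$, the minimax rate over $\mathcal C_d$ is $\rho_n+\Delta_{n,d}$. It is of order $\rho_n$ if and only if $d$ is at least of order
$$n^{1/(p(2\sigma+2s+1))}\quad(\delta>0),\qquad \left(\frac{n^\alpha}{(\log n)^{\sigma'+\alpha}}\right)^{2/((2-p)(2s+1))}\quad(\delta<0).$$

### C. Proof of Theorem 1

The key step is the following inequality. In its application, $b_k$ is a bias and $v(1+\partial_kb_k)^2$ is a lower bound on a variance.

*Lemma 4:* Let $1\le p\le2$, $N\ge20d^p$, and $r,v>0$. For any real polynomials $b_1,\dots,b_N$ of degree at most $d$ on $\boldsymbol R^N$,
$$\mathcal R:=\sup_{\|\theta\|_p\le r}\sum_k\left\{b_k(\theta)^2+v\big(1+\partial_kb_k(\theta)\big)^2\right\}\ge c\min(Nv,\ r^2d^{p-2}).$$

*Proof:* Let $l_0=\lceil\log_2d\rceil$ and $a_l=2^{l-l_0}$ for $0\le l\le l_0$, so that $2^l/(2d)\le a_l\le2^l/d$. Let $b$ be a univariate polynomial of degree at most $d$, and let $D\in\{d,d+1\}$ be odd. Apply the first inequality in (3) to $b\omega_D^2$. Since $\omega_D^4\le C2^{-8l}$ when $a_{l-1}\le|t|\le a_l$, we obtain
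$$b'(0)^2\le Cd^2\sum_{l=0}^{l_0}2^{-7l}\,\frac1{2a_l}\int_{-a_l}^{a_l}b(t)^2dt.\tag{5}$$

We now construct a random point having many coordinates at each scale $a_l$. Put $N_l=\lceil2^{-l}a_l^{-p}\rceil$. Then
$$\sum_lN_l\le10d^p\le N/2,\qquad \sum_l(N_l+1)a_l^p\le6.$$
Choose disjoint sets of coordinates of sizes $N_0,\dots,N_{l_0}$ uniformly at random. Fill the $l$th set with independent variables uniform on $[-ra_l/6,ra_l/6]$, and put zeros elsewhere. Call the result $\theta^0$. Let $k^*$ be uniform among the unused coordinates.

For each $l$, form $\theta^{(l)}$ from $\theta^0$ by inserting at $k^*$ one more independent variable uniform on $[-ra_l/6,ra_l/6]$. All these vectors have $\ell^p$ norm at most $r$. Given $\theta^{(l)}$ and its $N_l+1$ coordinates of scale $l$, the index $k^*$ is uniform among those coordinates. Therefore
$$\boldsymbol E\,b_{k^*}(\theta^{(l)})^2\le\frac{\mathcal R}{N_l+1}\le2^{3l}d^{-p}\mathcal R.$$
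Apply (5) to $t\mapsto b_{k^*}(\theta^0+(rt/6)e_{k^*})$, where $e_k$ is the $k$th unit vector, and take expectations. This gives
$$\boldsymbol E\big(\partial_{k^*}b_{k^*}(\theta^0)\big)^2\le Cd^{2-p}\mathcal R/r^2.$$
On the other hand, given $\theta^0$, the index $k^*$ is uniform on at least $N/2$ coordinates, so
$$\boldsymbol E\big(1+\partial_{k^*}b_{k^*}(\theta^0)\big)^2\le2\mathcal R/(Nv).$$
Since $x^2+(1+x)^2\ge1/2$, the lemma follows. □

Fix $h\in C_c^\infty(0,1)$ such that $|h|\le1$, $h=1$ on some interval $J$, and $\int x^ih(x)\,dx=0$ for all integers $0\le i\le L+s$. Such a function is obtained by taking a narrow bump and cancelling its small moments with functions supported elsewhere. Given $\eta>0$, put
$$W=[-\eta,\eta],\qquad N=\lfloor\eta2^{j-1}\rfloor,\qquad u_k=h(2^j\cdot-k)*F_\varepsilon\quad(0\le k<N).$$

*Lemma 5:* Under (B1) and (B2),
$$\|u_k\|_\infty\le C2^{-sj},\qquad\|u_k\|_1\le C2^{-(s+1)j},\qquad\int_{W^c}|u_k|\le C2^{-(s+L)j}.$$
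Moreover, $0$ belongs to the support of $F_\varepsilon$.

*Proof:* The $i$th derivative of $\Phi_\varepsilon(2^jt)$ has modulus at most $C2^{-sj}|t|^{-s-i}$. By the vanishing moments, the derivatives of $\hat h(t)\Phi_\varepsilon(2^jt)$ up to order $L$ have $L^1$ norm at most $C2^{-sj}$. Fourier inversion yields
$$|u_k(y)|\le C2^{-sj}(1+|2^jy-k|)^{-L},$$
which gives the three bounds.

If $\boldsymbol P(|\varepsilon|<2\eta)=0$, then $u_0$ vanishes on $W$ for large $j$, so $\|u_0\|_1\le C2^{-(s+L)j}$. But (B1) gives $\|u_0\|_1\ge\|\hat u_0\|_\infty\ge c2^{-(s+1)j}$, a contradiction. □

To prove Theorem 1, take $\eta=S/2$. Let $f_0$ be a smooth density supported in $[-S,S]$ and positive in the interior, and suppose that $M\ge2\|f_0\|_{\sigma pq}$. By Lemma 5, $g_0=f_0*F_\varepsilon\ge c$ on $W$. The functions $h_k=2^{j/2}h(2^j\cdot-k)/\|h\|_2$ are orthonormal. Consider
$$f_\theta=f_0+\sum_{0\le k<N}\theta_kh_k,\qquad\|\theta\|_p\le r:=c2^{-j\sigma'}.$$
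For small $c$ and large $j$, (2) and $\sigma>1/p$ show that $f_\theta\in D_{\sigma pq}(M,S)$ and $f_\theta\ge f_0/2$. Since $|h(2^j\cdot-k)|\le Cf_0$, we have $|u_k|\le Cg_0$. Hence
$$\int\frac{(h_k*F_\varepsilon)^2}{f_\theta*F_\varepsilon}\le C2^j\Big(\|u_k\|_\infty\|u_k\|_1+\int_{W^c}|u_k|\Big)\le C2^{-2sj}.\tag{6}$$

The term $\rho_n$ follows from the lemmas of Assouad and Fano [18, Ch. 2]. First take $2^j\asymp n^{1/(2\sigma+2s+1)}$. By (6), neighboring vertices of $\{0,rN^{-1/p}\}^N$ give laws of $Y$ at $\chi^2$-distance $O(1/n)$. The maximal squared risk is thus at least $cr^2N^{1-2/p}\asymp n^{-2\sigma/(2\sigma+2s+1)}$.

Next take $2^j$ to be a large multiple of $(n/\log n)^{1/(2\sigma'+2s)}$. The sample laws at $\theta=re_k$ have Kullback–Leibler information at most $(\log N)/16$ relative to $\theta=0$. The maximal squared risk is thus at least $cr^2\asymp(\log n/n)^{\sigma'/(\sigma'+s)}$.

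It remains to obtain $\Delta_{n,d}$. By (4), we may assume that $d\le d_0$. Then $H_d\ge d_0^p\ge d^p$, so we can choose $2^j\asymp H_d$ with $N\ge20d^p$. Let $f^\star\in\mathcal C_d$ have finite maximal risk, and put $\theta_k^\star=\int(f^\star-f_0)h_k$. By Lemma 1, $b_k(\theta)=\boldsymbol E_\theta\theta_k^\star-\theta_k$ is a polynomial of degree at most $d$. Bessel's inequality, the information inequality, and (6) give
$$\boldsymbol E_\theta\|f^\star-f_\theta\|_2^2\ge\sum_k\left\{b_k(\theta)^2+v\big(1+\partial_kb_k(\theta)\big)^2\right\},\qquad v=c2^{2sj}/n.$$
By (4), both $Nv$ and $r^2d^{p-2}$ are of order $\Delta_{n,d}^2$. Lemma 4 completes the proof.

### D. Proof of Theorem 2

The polynomial rule satisfies an oracle inequality that requires only a second moment.

*Lemma 6:* There are absolute constants $C_*$ and $C$ with the following property. Let $z_1,\dots,z_n$ be independent and identically distributed with mean $\beta\in[-r,r]$ and variance $\tau^2$. If $P=P_{r,\lambda,m}$ has degree at most $n$ and $\lambda\ge C_*\tau\sqrt{m/n}$, then
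$$\boldsymbol E(\widetilde P-\beta)^2\le C\min(\beta^2,\lambda^2)+Ce^{-m}\tau^2/n.$$

*Proof:* The case $\lambda\ge r$ is trivial. Otherwise, enlarging $\lambda$ by a factor of at most 3, we may assume that $D=2r/\lambda$. Write $\omega(\theta)=\omega_D(\theta/2r)$ and $Q(\theta)=\theta-P(\theta)$.

*Bias:* We have $0\le A_m\le1$ on $[0,1]$. Bounding the binomial terms separately gives
$$|A_m(y)|,\ |1-A_m(1-y)|\le(9|y|/2)^m\qquad\text{for complex }|y|\le1/8.\tag{7}$$
Consequently, on $[-2r,2r]$,
$$|Q(\theta)|\le|\theta|\min(1,8\lambda^2/\theta^2)\le\min(|\theta|,3\lambda).\tag{8}$$
Since $\boldsymbol E\widetilde P=P(\beta)$, this bounds the bias.

*Complex Growth:* For $y\in[0,1]$ and complex $|w|\le1/16$,
$$|A_m(y+w)|\le2e^{32m|w|^2}.\tag{9}$$
If $y$ is within $1/16$ of an endpoint, this follows from (7). Otherwise use $|y+w|\le y+\operatorname{Re}w+8|w|^2$ and the corresponding bound for $|1-y-w|$. They give
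$$|A_m(y+w)|\le(|y+w|+|1-y-w|)^{2m}\le(1+16|w|^2)^{2m}.$$

Lemma 3, applied on $[-2r,2r]$ to $\omega$ and to $\theta^2\omega(\theta)/\lambda^2$, shows that
$$|\omega(\beta+w)|\le e^{4|w|/\lambda}\min(1,\lambda^2/|\beta+w|^2).\tag{10}$$
By Cauchy's estimate, there is an absolute $c_0\in(0,1)$ such that
$$|\omega(\beta+w)-\omega(\beta)|\le C|w|/\lambda\le1/16\qquad\text{for }|w|\le c_0\lambda.\tag{11}$$
We claim that for all complex $w$,
$$|P(\beta+w)-\beta|\le C\lambda\exp(C_1m|w|^2/\lambda^2).\tag{12}$$
It suffices to prove this bound for $|Q(\beta+w)|$. There are three cases.

a) If $|w|\ge c_0\lambda$, then (8) and Lemma 3 give the bound $3\lambda e^{8m|w|/\lambda}$, which is sufficient.

b) If $|w|<c_0\lambda$ and $|\beta|\le30\lambda$, use (9) and (11).

c) If $|w|<c_0\lambda$ and $|\beta|>30\lambda$, then $|\omega(\beta+w)|\le1/8$ by (10). Now (7) and (10) give the bound $C\lambda^2/|\beta+w|\le C\lambda$.

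This proves (12). In addition, (11) at $\beta=0$ and (7) give
$$|P(w)|\le\lambda e^{-m}\qquad\text{for }|w|\le c_0\lambda.\tag{13}$$

*Variance:* Expansion about $\beta$ gives the orthogonal decomposition
$$\widetilde P=\sum_l\frac{P^{(l)}(\beta)}{l!}\,U_l(z_1-\beta,\dots,z_n-\beta).$$
The $l$th $U$-statistic has second moment $\tau^{2l}/\binom nl\le l!\,(e\tau^2/n)^l$.

Put $v=c_1\lambda^2/m$, where $c_1=\min\{1/(4C_1),c_0^2/16\}$, and take $C_*^2=e/c_1$. Then $e\tau^2/n\le v$. Let $G$ be a circular complex Gaussian variable with $\boldsymbol E|G|^2=v$. Its powers are orthogonal and $\boldsymbol E|G|^{2l}=l!\,v^l$. Hence
$$\operatorname{Var}\widetilde P\le\frac{e\tau^2}{nv}\sum_{l\ge1}\frac{P^{(l)}(\beta)^2v^l}{l!}=\frac{e\tau^2}{nv}\,V,\qquad V:=\boldsymbol E|P(\beta+G)-P(\beta)|^2.$$
The variable $\xi=|G|^2/v$ is standard exponential, and $P(\beta)$ is the mean of $P(\beta+G)$. Thus (12) gives $V\le C\lambda^2\boldsymbol Ee^{\xi/2}\le C\lambda^2$. This suffices when $|\beta|>c_0\lambda/2$.

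If $|\beta|\le c_0\lambda/2$, then $|\beta+G|\le c_0\lambda$ whenever $\xi\le4m$. By (12) and (13),
$$V\le\boldsymbol E|P(\beta+G)|^2\le\lambda^2e^{-2m}+C\lambda^2\boldsymbol E\big[e^{\xi/2}1_{\{\xi>4m\}}\big]\le C\lambda^2e^{-2m}.$$
The variance is then at most $Cme^{-2m}\tau^2/n\le Ce^{-m}\tau^2/n$. □

We now prove Theorem 2. By Lemma 2, the levels $j<j_0$ contribute at most $C2^{(2s+1)j_0}/n$ to the squared risk. For large $C_0$, Lemma 6 applies at every level $j\ge j_0$. With Lemma 2, it bounds the contribution of that level by
$$C\min(r_j^2,\ r_j^p\lambda_j^{2-p})+Ce^{-m_j}2^{(2s+1)j}/n.$$
Separate the two parts of $\lambda_j$, and recall that $m_j$ is linear in $j-j_0$. Summing over $j$ gives
$$\boldsymbol E_f\|f_d^\star-f\|_2^2\le C\left\{\frac{2^{(2s+1)j_0}}n+2^{-2\sigma'j_0}d^{p-2}+\Sigma\right\},$$
where
$$\Sigma=\sum_{j\ge j_0}\min\left\{2^{-2\sigma'j},\ 2^{-\delta j}(m_j/n)^{1-p/2}\right\}.$$
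By (4), the first two terms are at most $C(\Delta_{n,d}^2+\rho_n^2)$.

If $\delta>0$, then $\Sigma\le C2^{-\delta j_0}n^{p/2-1}\le C\rho_n^2$, because $2^{j_0}\ge cn^{1/(2\sigma+2s+1)}$.

If $\delta\le0$, split the sum at $2^{j_1}\asymp(n/\log n)^{1/(2\sigma'+2s)}$. We have $m_j\le C\log n$ for $j\le j_1$, and
$$2^{-\delta j_1}(\log n/n)^{1-p/2}\asymp2^{-2\sigma'j_1}\asymp\rho_n^2.$$
Hence $\Sigma\le C\rho_n^2$ when $\delta<0$, and $\Sigma\le C\rho_n^2\log n$ when $\delta=0$. This proves Theorem 2.

## IV. Estimators in the Space of Densities

Let $\mathcal C_d^+$ consist of the estimators in $\mathcal C_d$ that are probability densities for every sample.

### A. Lower and Upper Bounds

*Theorem 3:* Suppose that (A), (B1), and (B2) hold with $s>0$, that $S>0$, and that $M$ is sufficiently large. Then, for all $1\le d\le n$,
$$R\big(\mathcal C_d^+,D_{\sigma pq}(M,S)\big)\ge c\,d^{-2\alpha}(\log2d)^{-3}.$$

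*Theorem 4:* Under (A), (B1), and (B2), for all $1\le d\le n$ and with $\nu=\min(n,d^2)$,
$$R\big(\mathcal C_d^+,D_{\sigma pq}(M,S)\big)\le C\nu^{-\alpha}(\log2\nu)^{5/2}.$$

Together with Theorem 1, these bounds show that the rate is $\nu^{-\alpha}$ within logarithmic terms. We have not determined the exact logarithmic factor.

In particular, density-valued estimators of bounded degree are not uniformly consistent. This is an effect of the error, since for $\varepsilon=0$ a kernel estimator with a nonnegative kernel is uniformly consistent. The proof uses densities $f$ that vanish on small intervals. A line of such densities can be extended to make $f$ negative while the law of $Y$ remains essentially positive, and the estimator must then remain positive too.

### B. Proof of Theorem 3

Since $s>0$, the error has no atoms. By Lemma 5, its support therefore contains a point $x_0$ with $0<|x_0|<S/2$. Take $\eta=|x_0|/4$. Let $f_1$ be a smooth density supported in $\{|x+x_0|\le3\eta\}$ and positive in the interior. Then $f_1=0$ on $W$, whereas $f_1*F_\varepsilon\ge2c_W>0$ there. Suppose that $M\ge2\|f_1\|_{\sigma pq}$.

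Choose a nonnegative $\bar h\in C_c^\infty(0,1)$ equal to 1 on the support of $h$. For $K\in\{1,N\}$, put $a=c_22^{-j\sigma}(N/K)^{1/p}$. For $t\in[0,1]^K$, define
$$f_t=\Big(1-aK2^{-j}\!\int\bar h\Big)f_1+a\sum_{0\le k<K}\big(\bar h-(1-t_k)h\big)(2^j\cdot-k).$$
For small $c_2$ and large $j$, (2) shows that $f_t\in D_{\sigma pq}(M,S)$, and $f_t*F_\varepsilon\ge c_W$ on $W$. On the interval $J_k=2^{-j}(k+J)$ we have $f_t=at_k$.

Let $f^\star\in\mathcal C_d^+$. Fix $k$ and all coordinates of $t$ except $t_k$. The density of $Y$ has the form $g_*+t_kau_k$. The statistic $T=\int_{J_k}f^\star$ has degree at most $d$ and takes values in $[0,1]$. It estimates $\kappa t_k$, where $\kappa=a|J_k|\asymp a2^{-j}$.

*Growth of the Mean:* Let $u$ be the restriction of $au_k$ to $W$, centered on $W$ to have integral zero. Put
$$Q(z)=\int T\,(g_*+zu)^{\otimes n}.$$
For large $j$ we have $\|u\|_\infty\le c_W$. Then $g_*+zu$ is a density for $z\in[-1,1]$, so $Q\ge0$ on that interval. We claim that for complex $z$,
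$$|Q(z)|\le\exp\big(C_2\,d\,a\,2^{-(s+1/2)j}|z|\big).\tag{14}$$

We may assume that $u\ne0$. Let $\gamma=\|u\|_1/2$, $\pi_\pm=u_\pm/\gamma$, and $\mu=c_W\gamma/(2\|u\|_\infty)$. Since $c_W|W|\le1$, we have $\mu\le1/4$. Also, $\pi_0=(g_*-\mu\pi_+-\mu\pi_-)/(1-2\mu)$ is a density.

By Lemma 1, the mean of $T$ under $(1-x-y)\pi_0+x\pi_++y\pi_-$ is a polynomial in $(x,y)$ of degree at most $d$. It is bounded by 1 on $[0,1/2]^2$, and its value at $(\mu+\gamma z,\mu-\gamma z)$ is $Q(z)$. Applying Lemma 3 in each variable gives $|Q(z)|\le\exp(4d\gamma|z|/\sqrt\mu)$. Since $\gamma/\sqrt\mu\le C(\|u\|_1\|u\|_\infty)^{1/2}$, Lemma 5 yields (14).

Choose $j$ to be the smallest integer, beyond a large fixed constant, for which $C_2da2^{-(s+1/2)j}\le1$. Then
$$|Q(z)|\le e^{|z|},\qquad a2^{-(s+1/2)j}\asymp1/d,\qquad j\asymp\log2d.\tag{15}$$

*Removing the Restriction to $W$:* For any densities $g_1,g_2$,
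$$|\boldsymbol E_{g_1}T-\boldsymbol E_{g_2}T|\le d^2\|g_1-g_2\|_1.$$
To see this, write $g_i=(1-x)g_3+x\pi_i$ with densities $g_3,\pi_1,\pi_2$ and $x=\|g_1-g_2\|_1/2$. Along each segment use Markov's inequality [3, Ch. 4]: a polynomial of degree $d$ mapping $[0,1]$ into itself has derivative at most $d^2$ in modulus there.

By (15), $d^2\le C2^{(2\sigma+2s+1)j}$. Lemma 5 and the choice of $L$ now give
$$|\boldsymbol E_{f_t}T-Q(t_k)|\le Cd^2a2^{-(s+L)j}\le C\kappa2^{-j}.\tag{16}$$

*Use of Positivity:* By (15) and Cauchy's estimate, the $l$th Taylor coefficient of $Q$ has modulus at most $(e/l)^l$. Since $\kappa\ge c2^{-(\sigma+1)j}$, there is $\ell\asymp j$ for which the Taylor polynomial $Q_\ell$ is within $\kappa2^{-j}$ of $Q$ on $[-1,1]$.

As $Q(-\ell^{-2})\ge0$, the polynomial $Q_\ell(z)-\kappa z$ is at least $\kappa/(2\ell^2)$ at $z=-\ell^{-2}$. By (3), its $L^2[0,1]$ norm is at least $c\kappa\ell^{-3}$. In view of (16),
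$$\int_0^1(\boldsymbol E_{f_t}T-\kappa t_k)^2\,dt_k\ge c\kappa^2j^{-6}.$$
The integrand is at most $|J_k|\,\boldsymbol E_{f_t}\int_{J_k}(f^\star-f_t)^2$. Averaging over the other coordinates and summing over $k$, we obtain
$$\sup_t\boldsymbol E_{f_t}\|f^\star-f_t\|_2^2\ge cKa^22^{-j}j^{-6}.$$
By (15), $Ka^22^{-j}$ is of order $d^{-4\sigma/(2\sigma+2s+1)}$ when $K=N$, and of order $d^{-2\sigma'/(\sigma'+s)}$ when $K=1$. The larger of the two is $d^{-4\alpha}$, which proves Theorem 3.

### C. Proof of Theorem 4

We use a randomization that turns an arbitrary rule into a polynomial one.

*Lemma 7:* Let $m,D$ be positive integers. To each $x\in[0,1]$ one can associate a random $\tilde x\in[0,1]$ such that
$$\boldsymbol P\big(|\sqrt{\tilde x}-\sqrt x|>\pi^2/(2D)\big)\le\pi4^{-m}.$$
If $x_1,\dots,x_K$ are randomized independently, the expectation of any bounded measurable function of $(\tilde x_1,\dots,\tilde x_K)$ is a polynomial of degree at most $mD$ in each $x_i$.

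*Proof:* Write $x=\sin^2(\vartheta/2)$ and set $\tilde x=\sin^2((\vartheta+\zeta)/2)$, where $\zeta$ has density on $[-\pi,\pi]$ proportional to the Jackson kernel
$$\big(\sin(D\zeta/2)/\sin(\zeta/2)\big)^{2m}.$$
The expectation in question is an even trigonometric polynomial of degree at most $mD$ in each $\vartheta_i$, and hence a polynomial in the $x_i$.

The ratio of sines is at least $2D/\pi$ for $|\zeta|\le\pi/D$, and its modulus is at most $\pi/|\zeta|$ throughout. Thus $\boldsymbol P(|\zeta|>\pi^2/D)\le\pi4^{-m}$. Finally, $|\sqrt{\tilde x}-\sqrt x|\le|\zeta|/2$. □

For bounded $\nu$, the uniform density on $[-S,S]$ proves Theorem 4. Otherwise put
$$m=\lceil\log_2\nu\rceil,\qquad D=\lfloor c_3\sqrt\nu/(\log\nu)^2\rfloor,\qquad 2^{j_1}\le D^2<2^{j_1+1}.$$
Consider the $O(\nu)$ pairs $(j,k)$ with $j\le j_1$ for which the support of $\psi_{j,k}$ meets $[-S,S]$. Let $B_j=C2^{(s+1/2)j}$ bound $|Z_{j,k}|$, and define the linear statistics
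$$x^\pm_{j,k}=\frac1{nB_j}\sum_i\big(Z_{j,k}(Y_i)\big)_\pm\in[0,1].$$
By Lemma 2, their means satisfy $\mu^\pm_{j,k}\le C2^{-j}$. Also, $\beta_{j,k}=B_j(\mu^+_{j,k}-\mu^-_{j,k})$.

For each of these statistics, the relative entropy form of Hoeffding's inequality [9, Theorem 1] gives $\boldsymbol P(|\sqrt x-\sqrt\mu|>1/D)\le2e^{-n/D^2}$, because relative entropy dominates squared Hellinger distance. Randomize the statistics independently as in Lemma 7, and set $\tilde\beta_{j,k}=B_j(\tilde x^+_{j,k}-\tilde x^-_{j,k})$. Outside an event of probability $O(1/\nu)$, all pairs satisfy
$$|\tilde\beta_{j,k}-\beta_{j,k}|\le CB_j\big(2^{-j/2}D^{-1}+D^{-2}\big)\le\lambda_j':=C2^{sj}/D.$$

Form the wavelet series that keeps $\tilde\beta_{j,k}$ when $|\tilde\beta_{j,k}|>2\lambda_j'$. Outside the exceptional event, each coefficient has error at most $3\min(|\beta_{j,k}|,\lambda_j')$. The squared $L^2$ error is then at most
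$$C\sum_{j\le j_1}\min\left\{2^{(2s+1)j}D^{-2},\ 2^{-\delta j}D^{p-2},\ 2^{-2\sigma'j}\right\}+CD^{-4\sigma'}.$$
Every term is $O(D^{-4\alpha})$. For $\delta\ge0$, compare the first two entries of the minimum, which meet at $2^j=D^{2/(2\sigma+2s+1)}$. For $\delta<0$, compare the last two, which meet at $2^j=D^{1/(\sigma'+s)}$.

Clip the series to $[0,B]$, restrict it to $[-S,S]$, and let $\bar f$ be its conditional expectation given the sample. Clipping and restriction do not increase the error, and they make the loss bounded. By Jensen's inequality,
$$\boldsymbol E_f\|\bar f-f\|_2^2\le CD^{-4\alpha}\log\nu+C/\nu\le C\nu^{-2\alpha}(\log\nu)^5.\tag{17}$$
At each point only $O(\log\nu)$ of the wavelets are nonzero. By Lemma 7, $\bar f$ therefore has degree at most $CmD\log\nu$, and so does $y=\int\bar f$.

It remains to normalize. Let $b=\lceil2SB\rceil$, so that $0\le y\le b$, and put
$$\Gamma(y)=(1-y)^2(1-y/b)^b.$$
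Then $\Gamma(0)=1$, $\Gamma(1)=0$, and $0\le\Gamma(y)\le(1-y)^2e^{-y}\le1$ on $[0,b]$. Consequently $(1-\Gamma(y))/y$ is a polynomial, and
$$f^\star=\frac{1-\Gamma(y)}y\,\bar f+\frac{\Gamma(y)}{2S}\,1_{[-S,S]}$$
is a probability density for every sample. Its degree is at most $C(b+2)mD\log\nu$, which does not exceed $d$ when $c_3$ is small.

Both polynomials in $y$ are Lipschitz on $[0,b]$, and $|y-1|\le\sqrt{2S}\,\|\bar f-f\|_2$. Hence $\|f^\star-f\|_2\le C\|\bar f-f\|_2$, and Theorem 4 follows from (17).
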